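# Worst-case speed-accuracy relations for diffusion models: A converse bound and the limits of optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed-accuracy relation of Ikeda, Uda, Okanohara and Ito bounds the response of a diffusion model to a perturbation of its noise by the dissipation of its forward process. Optimal transport minimizes this bound. We ask which protocol minimizes the response itself, for the worst perturbation. We treat deterministic generation with the exact velocity field, from standard Gaussian noise to a smooth positive data density on $\mathbb R^d$ with finite second moment. For $d\ge2$, the infimum of the worst-case response is the square of an $L^2$ version of Gromov's observable distance between noise and data. We prove a converse speed-accuracy relation: for centered data, the worst-case response of every protocol is at least $c\,d^{-7}$ times the minimum dissipation in unit time. The sharp constant in one dimension is $1/2$. Optimal transport is therefore optimal up to a polynomial factor. However, it can lose a factor of order $d$, even for log-concave data. We also construct data for which, as $d\to\infty$, optimal transport has asymptotically the largest worst-case response of all protocols, while another protocol with asymptotically the same dissipation has vanishing response.

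## I. Introduction

A diffusion model produces data by reversing a process that turns data into noise. This forward process is irreversible, and stochastic thermodynamics measures its cost by the entropy production. Between fixed endpoints, the dissipation is smallest along the geodesic of the 2-Wasserstein distance [2].

Ikeda, Uda, Okanohara and Ito [1] connected this cost with robustness. They perturb the noise distribution by an amount $D_0$, measured in $\chi^2$-divergence, and consider the change $\Delta\mathcal W_1$ of the 1-Wasserstein error during generation. Their speed-accuracy relation bounds the response $(\Delta\mathcal W_1)^2/D_0$ by the dissipation. On this basis they propose optimal transport as the most robust protocol. A recent survey is Ref. [3].

The minimizer of an upper bound need not minimize the quantity that it bounds. Reference [1] compares responses numerically for selected perturbations, and remarks that a lower bound may be needed to interpret the comparison. Later studies of robustness concern changes of the data distribution [4,5] or perturbations along the path of a fixed sampler [6]. To our knowledge, the response itself has not been optimized over protocols.

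In this paper, we take the supremum of the response over perturbations and minimize it over protocols. The solution is expressed by the observable distance, which Gromov introduced to study concentration of measure [7,8]. We then prove a converse to the speed-accuracy relation, which limits how much any protocol can improve on optimal transport. Finally, we show that the improvement is unbounded as the dimension grows, and that it can be obtained at asymptotically no extra dissipation.

Section II defines protocols and their response. Section III reviews the dissipation, the observable distance and the known results that we use. Section IV states and proves the main results and applies them to noise schedules. Section V compares them with earlier work. Four supporting arguments are given in the appendices.

## II. Diffusion models and their response

### A. Protocols

Let $\gamma$ be the standard Gaussian distribution on $\mathbb R^d$, and let $Z\sim\gamma$. Throughout, the data distribution $q$ has a smooth positive density and a finite second moment. Its translate with mean zero is $\bar q$.

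We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_k$ for the $L^k$ norm, and $\|\cdot\|=\|\cdot\|_2$. Norms and expectations of functions on $\mathbb R^d$ refer to $\gamma$. The letters $c,C$ denote positive universal constants.

We rescale the time of generation to $[0,1]$. A *protocol* is a smooth family $(\Phi_t)_{0\le t\le1}$ of diffeomorphisms of $\mathbb R^d$ with $\Phi_0=\mathrm{id}$ and $\Phi_1(Z)\sim q$. We call $\Phi=\Phi_1$ its *generator*.

Running this family backward over a duration $\tau$ gives a forward process with density $\mathcal P_t$ and velocity field $\nu_t$. It solves the Fokker–Planck equation with temperature $T_t$ and force $\nu_t+T_t\nabla\ln\mathcal P_t$. The protocol is *conservative* if this force, or equivalently $\nu_t$, is a gradient. This is the error-free setting of Ref. [1] for the probability flow ODE and for flow matching, with $\mathcal P_\tau=\gamma$.

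A *Gaussian schedule* is the probability flow of the path $m_tX+\sigma_tZ$, where $X\sim q$ is independent of $Z$ and $m_t,\sigma_t$ are scalars. The cosine and conditional optimal transport schedules are examples. Our bounds for these schedules do not use smoothness of the generator.

### B. Worst-case response

Suppose that generation starts from $\tilde\gamma=(1+h)\gamma$, and let $p$ be the image of $\tilde\gamma$ under $\Phi$. Following Ref. [1], put
$$
D_0=\|h\|^2,\qquad \Delta\mathcal W_1=\mathcal W_1(q,p)-\mathcal W_1(\gamma,\tilde\gamma).
$$
We define the worst-case response by
$$
\mathcal R(\Phi)=\sup_{0<D_0<\infty}\frac{(\Delta\mathcal W_1)^2}{D_0}. \tag{1}
$$
A small value means that the error in the generated data is close to the error in the noise, whatever the shape of the perturbation.

## III. Dissipation, optimal transport and observable distance

### A. Review of the speed-accuracy relation

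We measure dissipation by
$$
\mathcal A=\tau\int_0^\tau T_t\dot S^{\rm tot}_t\,dt=\int_0^1\mathbb E|\partial_t\Phi_t(Z)|^2\,dt ,
$$
where $\dot S^{\rm tot}_t$ is the entropy production rate. The speed-accuracy relation [1] and the Benamou–Brenier formula [2] read
$$
\mathcal R(\Phi)\le\mathcal A,\qquad \min\mathcal A=\mathcal W_2(q,\gamma)^2. \tag{2}
$$

The optimal transport map between two smooth positive densities on $\mathbb R^d$ is a smooth diffeomorphism [9, Corollary 5]. Its linear interpolation with the identity is a family of diffeomorphisms with gradient velocity and dissipation $\mathcal W_2^2$. For the pair $(\gamma,q)$ this is the optimal transport protocol, with generator $\Phi_{\rm OT}$.

We will use two symmetry properties of $\Phi_{\rm OT}$ and of the generators of Gaussian schedules. They act separately on two blocks of coordinates that are independent under $q$. They also commute with every orthogonal map that preserves $q$. For $\Phi_{\rm OT}$, both properties follow from uniqueness. For a Gaussian schedule, they are inherited from the velocity field $\mathbb E[\dot m_tX+\dot\sigma_tZ\mid m_tX+\sigma_tZ=x]$.

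### B. Observable distance

For a square-integrable random vector $X$, consider its centered observables
$$
K_X=\{\psi(X)-\mathbb E\psi(X):\ \psi\text{ is 1-Lipschitz}\}.
$$
This is a bounded convex subset of $L^2$. For a coupling $(X,Z)$ of $q$ and $\gamma$, let $H(X,Z)$ be the Hausdorff distance between $K_X$ and $K_Z$ in $L^2$. We put
$$
d_{\rm obs}(q,\gamma)=\inf_{\text{couplings}}H(X,Z). \tag{3}
$$
With uncentered observables and the Ky Fan metric in place of $L^2$, this is Gromov's observable distance in Nakajima's formulation [8, Theorem 5.2].

The quantity $H(X,Z)$ depends only on the joint law, and it is unchanged by a rigid motion of $X$. Comparing $\psi(X)$ with $\psi(X')$ gives
$$
|H(X,Z)-H(X',Z')|\le\|X-X'\|+\|Z-Z'\|. \tag{4}
$$

The radius of $K_X$ is $\varsigma$, where $\varsigma^2=\sup_\psi\operatorname{Var}_q\psi$ is the spread constant of $q$ [10]. The radius of $K_Z$ is $1$, by the Gaussian Poincaré inequality.

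### C. Gaussian inequalities

Let $P_tG(y)=\mathbb E\,G(e^{-t}y+\sqrt{1-e^{-2t}}\,Z)$ be the Ornstein–Uhlenbeck semigroup, and define $L$ by $\partial_tP_t=LP_t$. The Gaussian $L^k$ Poincaré inequality [11] and Meyer's inequality [12, Sec. 1.5] state that
$$
\|G-\mathbb EG\|_k\le C_k\|DG\|_k\quad(2\le k<\infty),\qquad
\|LG\|_4\le C\big(\|G\|_4+\|DG\|_4+\|D^2G\|_4\big).
$$
The constants do not depend on the dimension. Both inequalities extend to vector-valued $G$ by applying them to $\xi\cdot G$ and averaging over a Gaussian vector $\xi$. Together they give
$$
\|LG\|_4\le C\|D^2G\|_4\qquad\text{if }\mathbb EG=0\text{ and }\mathbb E\,DG=0. \tag{5}
$$

We also use Rio's central limit theorem [13]. For independent, identically distributed real variables $\xi_i$ with mean zero and variance one,
$$
\mathcal W_2\Big(\operatorname{Law}\big(n^{-1/2}\textstyle\sum_{i\le n}\xi_i\big),\,\mathcal N(0,1)\Big)\le C\sqrt{\mathbb E\xi_1^4/n}. \tag{6}
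$$

## IV. Main result

### A. Exact and converse speed-accuracy relations

**Result 1 (exact response).** *Every protocol satisfies*
$$
\mathcal R(\Phi)=H(\Phi(Z),Z)^2 \tag{7}
$$
*and*
$$
(\varsigma-1)^2\le\mathcal R(\Phi)\le\max(\varsigma^2,1). \tag{8}
$$
*If $d\ge2$ and $\mathcal W_2(q,\gamma)^2<a\le\infty$, then*
$$
\inf_{\text{protocols}:\ \mathcal A<a}\mathcal R(\Phi)=\inf_{\text{couplings}:\ \mathbb E|X-Z|^2<a}H(X,Z)^2. \tag{9}
$$
*The left side is unchanged if only conservative protocols are allowed.*

Equation (9) is the exact trade-off between dissipation and worst-case response. Without a constraint on the dissipation, it gives $\inf\mathcal R=d_{\rm obs}(q,\gamma)^2$. Equation (8) shows that the choice of protocol changes $\sqrt{\mathcal R}$ by at most one, in any dimension.

**Result 2 (converse relation).** *For every $d\ge1$ and every protocol,*
$$
\mathcal R(\Phi)\ge\frac{c}{d^{7}}\,\mathcal W_2(\bar q,\gamma)^2. \tag{10}
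$$
*For $d=1$, all protocols have the same generator, and*
$$
\tfrac12\,\mathcal W_2(\bar q,\gamma)^2\le\mathcal R(\Phi)\le\mathcal W_2(\bar q,\gamma)^2. \tag{11}
$$
*Both constants in Eq. (11) are sharp.*

Thus, dissipation that cannot be avoided forces a response that cannot be avoided. The two are comparable linearly, with no assumption on the tails of $q$ beyond a second moment. Centering is necessary, since a translation dissipates but has no response.

### B. Proofs of the main result

#### 1. Exact response

Let $X=\Phi(Z)$. For a centered $h\in L^2(\gamma)$, denote the support function of $K_X$ by
$$
[h]_X=\sup_{\psi\ \text{1-Lipschitz}}\mathbb E[h(Z)\psi(X)],
$$
and define $[h]_Z$ in the same way. The Kantorovich–Rubinstein duality gives
$$
\frac{\Delta\mathcal W_1}{\sqrt{D_0}}=\frac{[h]_X-[h]_Z}{\|h\|}. \tag{12}
$$
The right side is continuous in $h\ne0$ and invariant under positive scaling. Every bounded centered $h$ defines a positive density $(1+h)\gamma$ after scaling. The supremum in Eq. (1) may therefore be taken over all nonzero centered $h\in L^2(\gamma)$.

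By the separation theorem, $K_X$ lies in the closed $\varepsilon$-neighborhood of $K_Z$ exactly when $[h]_X\le[h]_Z+\varepsilon\|h\|$ for all such $h$. Exchanging $X$ and $Z$ proves Eq. (7). This is the classical formula for a Hausdorff distance in terms of support functions.

The two sets contain $0$ and have radii $\varsigma$ and $1$. Hence $|\varsigma-1|\le H(X,Z)\le\max(\varsigma,1)$ for every coupling, which proves Eq. (8).

Every protocol satisfies $\mathbb E|\Phi(Z)-Z|^2\le\mathcal A$, so the left side of Eq. (9) is at least the right side. Conversely, Appendix A constructs, for any coupling, conservative protocols with $\mathcal R\to H(X,Z)^2$ and $\mathcal A\to\mathbb E|X-Z|^2$. This proves Result 1.

#### 2. Converse relation

We prove Eq. (10) here and Eq. (11) in Appendix C.

We compare noise and data along random chords. Choose $u$ uniformly on the unit sphere, independently of $Z$. Obtain $Z'$ by replacing the component $u\cdot Z$ with an independent standard normal variable. Then $Z'=Z+su$ with $\mathbb Es^2=2$. Write $\Delta V=V(Z')-V(Z)$.

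Appendix B proves two inequalities for Lipschitz maps $V:\mathbb R^d\to\mathbb R^d$. The first says that nonlinearity shortens chords:
$$
\tfrac12\mathbb E|\Delta V|^2\le\frac{\|DV\|^2}{d}-\frac{\|DV-\mathbb E\,DV\|^2}{d(d+2)}. \tag{13}
$$
The second is an inequality of Korn type:
$$
\|V\|^2\le d(d+2)\,\mathbb E(u\cdot\Delta V)^2\qquad\text{if }\mathbb EV=0\text{ and }\mathbb E\,DV\text{ is symmetric}. \tag{14}
$$

*Step 1: Reduction to a Lipschitz map.* Let $X=\Phi(Z)$, fix $\varepsilon>H(X,Z)$, and put $\eta=2\sqrt d\,\varepsilon$. Choose 1-Lipschitz functions $U_i$ with $\|X_i-U_i(Z)\|\le\varepsilon$. The map $U=(U_1,\dots,U_d)$ satisfies
$$
|DU|^2\le d,\qquad\|X-U(Z)\|\le\sqrt d\,\varepsilon,\qquad H(U(Z),Z)<\eta,
$$
where the last bound uses Eq. (4). These properties survive a common rigid motion of $X$ and $U$. By the polar decomposition, we may thus assume that $\mathbb EU=0$ and that $M=\mathbb E\,DU$ is symmetric and positive semidefinite.

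Put $J=U-\mathrm{id}$. We will show that
$$
\|J\|\le Cd^3\eta. \tag{15}
$$
This gives $\|X-Z\|\le Cd^{7/2}\varepsilon$ after the rigid motion. Centering $X$ does not increase this norm, and $\gamma$ is rotation invariant. Hence $\mathcal W_2(\bar q,\gamma)\le Cd^{7/2}\varepsilon$, and Eq. (10) follows from Eq. (7). The Poincaré inequality gives $\|J\|\le2\sqrt d$, so we may assume $\eta<1$.

For each unit vector $u$, choose 1-Lipschitz functions $\phi_u,\psi_u$ such that
$$
a_u(z)=u\cdot U(z)-\phi_u(z),\qquad b_u(z)=u\cdot z-\psi_u(U(z))
$$
have $L^2$ norms less than $\eta$. The same pair works for all nearby directions, so finitely many pairs suffice and the choice is measurable. On every chord from $z$ to $z+su$,
$$
|u\cdot\Delta U|\le|s|+|\Delta a_u|,\qquad |s|\le|\Delta U|+|\Delta b_u|. \tag{16}
$$

*Step 2: A map that hardly shortens chords is nearly affine.* Suppose that a Lipschitz map $V$ satisfies $|DV|^2\le d$ and $|s|\le|\Delta V|+|\Delta\beta_u|$ on every chord. Put $\beta^2=\mathbb E\beta_u(Z)^2$, where the expectation includes $u$. Since $\mathbb E(\Delta\beta_u)^2\le2\beta^2$, the triangle inequality gives
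$$
\tfrac12\mathbb E|\Delta V|^2\ge(1-\beta)_+^2\ge1-2\beta.
$$
Let $v=\|DV-\mathbb E\,DV\|^2$ and $k=d-|\mathbb E\,DV|^2$, so that $v\le k$. The right side of Eq. (13) is
$$
\frac{d-k+v}{d}-\frac{v}{d(d+2)}\le1-\frac{k}{d(d+2)}.
$$
Therefore
$$
\|DV-\mathbb E\,DV\|^2\le d-|\mathbb E\,DV|^2\le6d^2\beta. \tag{17}
$$

*Step 3: Localization gives a bound in $L^4$.* Fix $t>0$ and put $\sigma=\sqrt{1-e^{-2t}}$. For each $y$, Eq. (16) allows us to apply Eq. (17) to
$$
V(z)=\sigma^{-1}U(e^{-t}y+\sigma z),\qquad\beta_u(z)=\sigma^{-1}b_u(e^{-t}y+\sigma z).
$$
The resulting number $\beta(y)$ satisfies $\int\beta(y)^2d\gamma(y)\le\eta^2/\sigma^2$. Hence the local variance $v_t=P_t|DU|^2-|P_tDU|^2$ obeys
$$
\|v_t\|\le6d^2\eta/\sigma.
$$

Gaussian integration by parts gives
$$
D^2P_tU(y)=e^{-2t}\sigma^{-1}\,\mathbb E\big[DU(e^{-t}y+\sigma Z)\otimes Z\big].
$$
By Bessel's inequality, $|D^2P_tU|^2\le e^{-4t}\sigma^{-2}v_t$. Thus
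$$
\|D^2P_tU\|_4\le3d\sqrt\eta\;e^{-2t}\sigma^{-3/2}.
$$
The map $U_0(z)=U(z)-Mz$ has zero mean and zero mean derivative, and so does $P_tU_0$. We write $U_0=-\int_0^\infty LP_tU_0\,dt$ and apply Eq. (5). Since $\int_0^\infty e^{-2t}\sigma^{-3/2}dt=2$, we obtain $\|U_0\|_4\le Cd\sqrt\eta$.

Next we bound the linear part. Since $Mu=\mathbb E\nabla\phi_u+\mathbb E[Za_u(Z)]$, every eigenvalue $\lambda$ of $M$ lies in $[0,1+\eta]$. On this interval, $(1-\lambda)^2\le1-\lambda^2+4\eta$. Equation (17) with $V=U$ then gives
$$
|M-I|^2\le d-|M|^2+4d\eta\le10d^2\eta.
$$
Adding the linear and nonlinear parts yields
$$
\|J\|_4^2\le Cd^2\eta. \tag{18}
$$

*Step 4: Linearization.* Put $\ell=\operatorname{sgn}(s)\,u\cdot\Delta J$. The first inequality in Eq. (16) gives $\ell\le|\Delta a_u|$. The second gives
$$
|s|-|\Delta b_u|\le|\Delta U|\le\frac{s^2+|\Delta U|^2}{2|s|}=|s|+\ell+\frac{|\Delta J|^2}{2|s|}.
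$$
On chords with $|s|\ge1/4$, it follows that
$$
|u\cdot\Delta J|\le|\Delta a_u|+|\Delta b_u|+2|\Delta J|^2.
$$
By Eq. (18), the right side has $L^2$ norm at most $Cd^2\eta$.

To treat short chords, condition on $u$ and on the line. Let $f$ be $u\cdot J$ minus its conditional mean. Given either endpoint, the event $|s|<1/4$ has probability at most $1/(2\sqrt{2\pi})<1/5$. Using $(\Delta f)^2\le2f(Z)^2+2f(Z')^2$, we find
$$
\mathbb E\big[(\Delta f)^2\mathbf 1_{|s|<1/4}\big]\le\tfrac45\mathbb Ef^2=\tfrac25\mathbb E(\Delta f)^2.
$$
Long chords therefore carry at least $3/5$ of the total, and $\|u\cdot\Delta J\|\le Cd^2\eta$. Equation (14) now gives Eq. (15), which completes the proof of Eq. (10).

### C. Optimality in the noise schedule

Equations (4) and (7), with the translation invariance of $H$, give $\mathcal R(\Phi_{\rm OT})\le\mathcal W_2(\bar q,\gamma)^2$. By the converse relation,
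$$
\mathcal R(\Phi_{\rm OT})\le Cd^7\inf_\Phi\mathcal R(\Phi). \tag{19}
$$
In a fixed dimension, optimal transport is thus the most robust protocol up to a constant that does not depend on the data. The next result shows that this constant must grow with $d$.

**Result 3 (failure of optimal transport).** *For all sufficiently large $d$, the following data distributions exist. Here $o(1)$ refers to $d\to\infty$.*

*(a) There is a log-concave $q$ for which optimal transport and all Gaussian schedules have $\mathcal R\ge1/16$, while some conservative protocol has $\mathcal R\le C/d$.*

*(b) There is a $q$ for which every protocol has $\mathcal R\le1+o(1)$, and optimal transport and all Gaussian schedules have $\mathcal R\ge1-o(1)$. For the same $q$, some conservative protocol has*
$$
\mathcal R\le Cd^{-1/2},\qquad\mathcal A=(1+o(1))\,\mathcal W_2(q,\gamma)^2. \tag{20}
$$

*In both cases, the lower bound for optimal transport holds even if Eq. (1) is restricted to perturbations with $\Delta\mathcal W_1>0$.*

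The last statement means that optimal transport really amplifies errors in these examples. By (a), the best constant in Eq. (19) lies between $cd$ and $Cd^7$.

### D. Examples

We now prove Result 3. The idea is that high-dimensional Gaussian noise has nonlinear coordinates $F$ whose gradients have nearly unit length and turn slowly, but whose variances are less than one. Exchanging such a coordinate with a linear one is almost an isometry, yet it changes the distribution. Optimal transport reaches the same distribution by compressing the linear coordinate and stretching $F$.

Put $n=d-1$, and write $z=(z_1,y)$, $Z=(Z_1,Y)$ and $x=(x_1,x_\perp)$. Suppose that $0<\kappa\le1$ and that a smooth $F:\mathbb R^n\to\mathbb R$ satisfies
$$
|\nabla F|\le2,\qquad\|D^2F\|_{\rm op}\le\kappa,\qquad|\mathbb EF(Y)|\le1,\qquad\big|\mathbb E|\nabla F(Y)|^2-1\big|\le\kappa. \tag{21}
$$
Define the exchange map
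$$
\Theta(z_1,y)=\big(F(y),\ y+(z_1-F(y))\nabla F(y)\big).
$$
Appendix D proves that
$$
H(\Theta(Z),Z)\le C\kappa. \tag{22}
$$
It also provides a 1-Lipschitz function $w\ge0$ with $\|w\|_4\le C$ such that, pointwise,
$$
\begin{aligned}
&\big||\nabla F|^2-1\big|\le7\kappa w,&&\|D\Theta\|_{\rm op}\le1+7\kappa w,\\
&|\Theta-\mathrm{id}|\le21w,&&|\Theta\circ\Theta-\mathrm{id}|\le C\kappa w^2.
\end{aligned} \tag{23}
$$
Below, $\xi\sim\gamma$ is independent of $Z$. Adding $\xi/d$ makes a distribution smooth and positive, and $\|\xi/d\|_4\le Cd^{-1/2}$.

#### 1. A log-concave distribution

Take $F(y)=\sqrt{2n+2|y|^2}-2\sqrt n$ and $\kappa=\sqrt{2/n}$. Direct calculation gives
$$
0\le D^2F\le\kappa I,\qquad|\nabla F|^2-1=\frac{|y|^2-n}{|y|^2+n},\qquad|F|\le\frac{2\big||y|^2-n\big|}{3\sqrt n}.
$$
Since $\mathbb E\big||Y|^2-n\big|\le\sqrt{2n}$, Eq. (21) holds.

Write $Y=(\sqrt n+\rho)\omega$ with $|\omega|=1$. Each moment of $\rho$ is bounded uniformly in $n$. Taylor's formula gives $F(Y)=\rho+O(\kappa\rho^2)$ and $\nabla F(Y)=(1+O(\kappa|\rho|))\omega$. Hence
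$$
\big\|\Theta(Z)-\big(\rho,(\sqrt n+Z_1)\omega\big)\big\|\le C\kappa.
$$

We have $\rho=(|Y|^2-n-\rho^2)/(2\sqrt n)$. By Eq. (6), there is an increasing function $A$ of $\rho$ with law $\mathcal N(0,1/2)$ and $\|A-\rho\|\le C\kappa$. Similarly, there is an increasing function $r$ of $Z_1$ with $\|r-\sqrt n-Z_1\|\le C\kappa$, such that $\sqrt n\,r$ is distributed as a sum of $n$ independent standard exponential variables. The variables $A,r,\omega$ are independent, so $(A,r\omega)$ has density proportional to
$$
\exp\big(-x_1^2-\sqrt n\,|x_\perp|\big).
$$

Let $q$ be the law of $X=(A,r\omega)+\xi/d$. It is log-concave, as a convolution of log-concave densities. Equations (4) and (22) give $H(X,Z)\le C\kappa$. By Eq. (9), some conservative protocol has $\mathcal R\le C/d$.

Now let $X^*$ be generated from $Z$ by optimal transport or by a Gaussian schedule. By the symmetries in Sec. III A, the variable $h=|X^*_\perp|-\mathbb E|X^*_\perp|$ is a function of $\rho$. Since $\operatorname{Var}r=1$, we have $\|h\|\to1$.

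The test function $|x_\perp|$ gives $[h]_{X^*}\ge\|h\|^2$. Averaging a 1-Lipschitz function of $Z$ over $Z_1$ and $\omega$ gives a 1-Lipschitz function of $\rho$. Thus $[h]_Z\le\|h\|\sqrt{\operatorname{Var}\rho}$. The ratio in Eq. (12) is therefore at least
$$
\|h\|-\sqrt{\operatorname{Var}\rho}\ \longrightarrow\ 1-\frac1{\sqrt2}>\frac14.
$$
This proves (a).

#### 2. A distribution for which optimal transport is asymptotically the worst protocol

Put $\delta=n^{-1/4}$ and take
$$
F(y)=\delta\sqrt{2/n}\,\sum_{i=1}^n\sin(y_i/\delta).
$$
Then $|\nabla F|\le\sqrt2$, $\|D^2F\|_{\rm op}\le\sqrt2\,\delta$ and $\mathbb E|\nabla F|^2=1+e^{-2/\delta^2}$. Also, $\mathbb EF=0$ and $\|F\|_4\le C\delta$. Equation (21) holds with $\kappa=2\delta$ for large $n$.

Let $q$ be the law of
$$
X=\big(0,\ Y+(Z_1-F(Y))\nabla F(Y)\big)+\xi/d.
$$
The components $X_1$ and $X_\perp$ are independent, and $\|X-\Theta(Z)\|_4\le C\delta$. Consequently,
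$$
H(X,Z)\le C\delta,\qquad\|X_1-Z_1\|=1+O(\delta),\qquad\|X_\perp-Y\|=1+O(\delta). \tag{24}
$$
By Eq. (9), some conservative protocol has $\mathcal R\le Cd^{-1/2}$ and $\mathcal A\le2+o(1)$. Moreover, $|\varsigma-1|\le H(X,Z)\le C\delta$. Equation (8) then shows that every protocol has $\mathcal R\le1+o(1)$.

*Protocols that act separately on the two blocks.* Let $X^*$ be generated by optimal transport or by a Gaussian schedule. Then $X^*_\perp$ is independent of $Z_1$. For every 1-Lipschitz $\psi$,
$$
\mathbb E[Z_1\psi(X^*)]=\mathbb E\big[Z_1\big(\psi(X^*)-\psi(0,X^*_\perp)\big)\big]\le\|X_1^*\|=1/d.
$$
Since $[Z_1]_Z=1$, Eq. (12) gives $\sqrt{\mathcal R}\ge1-1/d$.

*Minimum dissipation and amplification.* It remains to show that $\mathcal W_2(q,\gamma)^2\to2$ and that optimal transport amplifies some perturbation by the full amount. Put $h=F(X_\perp)$ and $\zeta=\nabla F(X_\perp)$, so that
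$$
\Theta(0,X_\perp)=(h,\ X_\perp-h\zeta).
$$
The point $(0,X_\perp)$ is within $C\delta$ of $\Theta(Z)$ in $L^4$. Equation (23) and the Lipschitz property of $w$ therefore give
$$
\|\Theta(0,X_\perp)-Z\|\le C\delta,\qquad\big\||\zeta|^2-1\big\|\le C\delta.
$$
Also, $\|h\|_4\le C$ because $F$ is 2-Lipschitz. We obtain three facts that depend only on the law $q$:

1. Both $\mathbb Eh^2$ and $\mathbb E[h^2|\zeta|^2]$ equal $1+O(\delta)$.
2. The law of $(h,X_\perp-h\zeta)$ is within $C\delta$ of $\gamma$ in $\mathcal W_2$.
3. The variable $h$ is within $C\delta$ in $L^2$ of a 1-Lipschitz function of $X$. This holds because $\|h-Z_1\|\le C\delta$ and $H(X,Z)\le C\delta$.

From now on, evaluate $h$ and $\zeta$ at $X^*=\Phi_{\rm OT}(Z)$, and put $B=X^*_\perp-Y$. Optimality and Eq. (24) give $\|B\|\le1+C\delta$. Taylor's formula and $|\nabla F|\le2$ give
$$
|F(Y)-h+\zeta\cdot B|\le\min\big(\tfrac\kappa2|B|^2,\,4|B|\big)\le\sqrt{2\kappa}\,|B|^{3/2}.
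$$
By Hölder's inequality, $\mathbb E[|h||B|^{3/2}]\le\|h\|_4\|B\|^{3/2}\le C$. Fact 1 and $\|F(Y)\|\le C\delta$ then yield $\mathbb E[h\,\zeta\cdot B]=1+O(\sqrt\delta)$. Thus
$$
0\le\|B-h\zeta\|^2=\|B\|^2-1+O(\sqrt\delta).
$$
It follows that $\|B\|\to1$ and $\|B-h\zeta\|\to0$. The first limit gives
$$
\mathcal W_2(q,\gamma)^2=(1-1/d)^2+\|B\|^2\to2,
$$
which proves Eq. (20).

By the second limit and Fact 2, we can couple $(h,Y)$ with $(Z_1',Y')\sim\gamma$ at $L^2$ distance $o(1)$. Let $\phi$ be 1-Lipschitz on $\mathbb R^n$ with $\mathbb E\phi(Y)=0$. Then $\|\phi(Y)\|\le1$ and $\mathbb E[Z_1'\phi(Y')]=0$, so
$$
|\mathbb E[h\phi(Y)]|\le\|h-Z_1'\|+\|Y-Y'\|=o(1).
$$
The variable $h_0=h-\mathbb Eh$ is a function of $Y$ alone. Averaging test functions over $Z_1$ therefore shows that $[h_0]_Z=o(1)$. On the other hand, Facts 2 and 3 give $\|h_0\|\to1$ and $[h_0]_{X^*}\ge1-o(1)$. The ratio in Eq. (12) is at least $1-o(1)$. This completes the proof of Result 3.

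## V. Discussions

Dissipation and response are governed by different distances. The 2-Wasserstein distance adds up the displacements in all directions. The observable distance asks whether each scalar measurement of the data can be reproduced by a measurement of the noise, and conversely. Result 2 shows that the two are comparable in a fixed dimension, and Result 3 shows how they separate in high dimensions.

### A. Comparison with bounds similar to Eq. (10)

Courtade, Fathi and Pananjady [14] proved that a centered distribution with second moment $d$ and Poincaré constant $C_P$ satisfies $\mathcal W_2(q,\gamma)^2\le d(C_P-1)$. That estimate controls $\mathcal W_2$ by the square root of a deficit. Our hypothesis is different and does not require a Poincaré inequality for $q$. Our conclusion, $\mathcal W_2(\bar q,\gamma)\le Cd^{7/2}H$, is linear.

The plan of proving a square-root estimate and then linearizing comes from the rigidity theorem of Friesecke, James and Müller [15]. They assume that the derivative of a map is close to the rotation group, whereas we have only $L^2$ information on scalar observables. The Gaussian Korn inequality behind Eq. (14) is known [16].

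Matoušková [17] and Kalton [18] studied almost isometries of high-dimensional balls that are far from every isometry in the supremum norm. The exchange map shows a related effect in the Gaussian mean, and it changes the distribution itself.

### B. Comparison with conventional understanding of noise schedules

Two conclusions of Ref. [1] are supported by our results. Restricting to conservative forces does not raise the infimum of the response, and optimal transport is optimal up to a dimensional constant. The stronger conclusion that it is the most robust protocol fails for the worst-case response.

In one dimension, all protocols with the same endpoints have the same generator. Their responses agree for each individual perturbation. The differences of a few percent between the three schedules in Table I of Ref. [1] therefore cannot come from the exact dynamics.

The meaning of robustness matters here. The proof of Result 1 shows that $\sup\mathcal W_1(q,p)^2/D_0=\varsigma^2$ for every protocol. A protocol cannot lower the largest final error at a given $D_0$. It determines whether a perturbation that is small in $\mathcal W_1$ stays small. In the second example, optimal transport turns an initial error $o(\sqrt{D_0})$ into asymptotically the largest possible final error. The protocol of Eq. (20) does this to no perturbation.

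### C. Future studies

We have not determined the exponent in Eq. (19), which lies between $1$ and $7$. The protocols of Appendix A establish existence, and we do not claim that they are easy to learn. It would be useful to have a training objective that approximates $H$. Stochastic samplers and inexact velocity fields are outside the present analysis.

## Appendix A: Realization of couplings by conservative protocols

The following approximation is in the spirit of Brenier and Gangbo [19]. On compact manifolds, Abdelgalil and Georgiou [20] prove exact factorization of diffeomorphisms into optimal transport maps. We need only an approximation on $\mathbb R^d$, with control of the dissipation.

Let $d\ge2$. Approximate the law of $(X,Z)$ in $\mathcal W_2$ by that of a pair $(x_I,z_I)$, where $I$ is a random index with finitely many values. After a small perturbation, $x_i-x_j$ and $z_i-z_j$ are linearly independent whenever $i\ne j$. The points $c_i(t)=(1-t)z_i+tx_i$ then never collide for $0\le t\le1$.

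Let $\alpha$ be a smooth function that equals one near the origin and has sufficiently small compact support. Let $G_t$ be the flow of the gradient of
$$
\sum_i\alpha(x-c_i(t))\,(x_i-z_i)\cdot(x-c_i(t)).
$$
This field is smooth and compactly supported, and $G_t(z_i)=c_i(t)$.

Start the flow from $Y=z_I+\epsilon\xi$, with $\xi\sim\gamma$ independent of $I$. As $\epsilon\to0$, dominated convergence shows that $(G_1(Y),Y)\to(x_I,z_I)$ in $L^2$ and that the dissipation tends to $\mathbb E|x_I-z_I|^2$. We thus obtain flows whose endpoint couplings converge to the law of $(X,Z)$ in $\mathcal W_2$, and whose dissipations tend to $\mathbb E|X-Z|^2$.

Both $Y$ and $G_1(Y)$ have smooth positive densities. Precede the flow by optimal transport from $\gamma$ to the law of $Y$, and follow it by optimal transport from the law of $G_1(Y)$ to $q$. These two stages are conservative, and their mean square displacements tend to zero. By Eqs. (4) and (7), the composite generator has $\mathcal R\to H(X,Z)^2$.

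Running stages with dissipations $\mathcal A_j$ for durations $\theta_j$ costs $\sum_j\mathcal A_j/\theta_j$. Subject to $\sum_j\theta_j=1$, the infimum is $(\sum_j\sqrt{\mathcal A_j})^2$, which tends to $\mathbb E|X-Z|^2$. Each stage has bounded mean square speed, so a time change makes the junctions smooth at arbitrarily small extra cost.

## Appendix B: Derivation of Eqs. (13) and (14)

For fixed $u$, let $N_u=\partial_u^*\partial_u$, where the adjoint is taken in $L^2(\gamma)$. In a Hermite basis adapted to $u$, this operator records the degree in the coordinate $u\cdot z$. Hence, for fixed $u$ and scalar $f$,
$$
\tfrac12\mathbb E(\Delta f)^2=\langle f,\min(N_u,1)f\rangle,\quad
\|\partial_uf\|^2=\langle f,N_uf\rangle,\quad
\|\partial_u^2f\|^2=\langle f,N_u(N_u-1)f\rangle.
$$
All quadratic forms in Eqs. (13) and (14) split over the total Hermite degree. It suffices to treat one degree $k\ge1$. For integers $0\le j\le k$, and for a symmetric matrix $Q$, we have
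$$
\frac jk\le\min(j,1)\le j-\frac{j(j-1)}k,\qquad
\mathbb E_u(u\cdot Qu)^2=\frac{2|Q|^2+(\operatorname{tr}Q)^2}{d(d+2)}.
$$

Use the upper bound on $\min(j,1)$ and the identity $\|D^2f\|^2=(k-1)\|Df\|^2$. Averaging over $u$ gives
$$
\tfrac12\mathbb E(\Delta f)^2\le\frac{\|Df\|^2}{d}-\frac{2(k-1)}{k}\,\frac{\|Df\|^2}{d(d+2)}.
$$
For $k\ge2$ we have $2(k-1)/k\ge1$, and these are exactly the degrees that contribute to $DV-\mathbb E\,DV$. Summing over the components of $V$ proves Eq. (13).

Next use the lower bound on $\min(j,1)$ with $f=u\cdot V$. It gives
$$
\tfrac12\mathbb E(u\cdot\Delta V)^2\ge\frac{2\|\operatorname{sym}DV\|^2}{k\,d(d+2)},
$$
where $\operatorname{sym}$ denotes the symmetric part. Gaussian integration by parts gives
$$
0\le\|z\cdot V-\operatorname{div}V\|^2=\|V\|^2+\mathbb E\operatorname{tr}\big((DV)^2\big).
$$
Since $\|DV\|^2=k\|V\|^2$, we obtain
$$
2\|\operatorname{sym}DV\|^2=\|DV\|^2+\mathbb E\operatorname{tr}\big((DV)^2\big)\ge(k-1)\|V\|^2.
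$$
This proves Eq. (14) for $k\ge2$. For $k=1$, the matrix $DV$ is symmetric by assumption, so $\|\operatorname{sym}DV\|=\|V\|$ and Eq. (14) again holds.

## Appendix C: One-dimensional data

For $d=1$, every generator is increasing and therefore equals $\Phi_{\rm OT}$. Put $J=\Phi-\mathrm{id}-\mathbb E\Phi$, so that $\|J\|=\mathcal W_2(\bar q,\gamma)$.

For centered $h\in L^2(\gamma)$, let $G(z)=\int_{-\infty}^zh\,d\gamma$. The formula for $\mathcal W_1$ in terms of distribution functions gives
$$
[h]_Z=\int|G|\,dz,\qquad[h]_X=\int|G|\,\Phi'\,dz.
$$
Replacing $h$ by $h\operatorname{sgn}G$ replaces $G$ by $|G|$ and preserves $\|h\|$. We may therefore assume $G\ge0$.

Let $\mathcal M$ be the cone of nondecreasing functions in $L^2(\gamma)$. For $f\in\mathcal M$, Fubini's theorem gives $\mathbb E[hf]=-\int G\,df$. Thus $G\ge0$ means that $h$ belongs to the polar cone $\mathcal M^\circ$, and
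$$
\sqrt{\mathcal R}=\sup\big\{|\mathbb E[hJ]|:\ h\in\mathcal M^\circ,\ \|h\|\le1\big\}\le\|J\|.
$$

Let $J_+$ be the projection of $J$ onto $\mathcal M$. Then $J-J_+$ belongs to $\mathcal M^\circ$ and is orthogonal to $J_+$. The function $J_+$ is centered and nondecreasing, so Chebyshev's association inequality shows that $-J_+\in\mathcal M^\circ$ as well. Testing these two directions gives
$$
\mathcal R\ge\max\big(\|J-J_+\|^2,\|J_+\|^2\big)\ge\tfrac12\|J\|^2.
$$
This proves Eq. (11).

The upper bound is attained for Gaussian data, since $J$ is then monotone. For the lower constant, take a nonzero smooth nondecreasing function $a$ with bounded derivative that vanishes on $(-\infty,r]$, where $r>0$. For small $\epsilon>0$, let
$$
\Phi(z)=z+\epsilon\big(a(z)+a(-z)\big).
$$
For $h\in\mathcal M^\circ$, the numbers $\mathbb E[h\,a(Z)]$ and $\mathbb E[h\,a(-Z)]$ have opposite signs. Hence $\mathcal R\le\epsilon^2\|a\|^2$. On the other hand,
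$$
\|J\|^2=\epsilon^2\big(2\|a\|^2-4(\mathbb Ea)^2\big)\ge2\epsilon^2\|a\|^2\big(1-2\,\mathbb P(Z>r)\big).
$$
Letting $r\to\infty$ shows that $1/2$ cannot be improved.

## Appendix D: Derivation of Eqs. (22) and (23)

Put $g(z)=F(y)-z_1$, so that $\Theta=\mathrm{id}-g\nabla g$. Define
$$
w=\tfrac17\Big(|g|+\kappa^{-1}\big||\nabla F|^2-1\big|\Big).
$$
By Eq. (21), $g$ is 3-Lipschitz and $\kappa^{-1}(|\nabla F|^2-1)$ is 4-Lipschitz. Both have means of absolute value at most one. Thus $w$ is 1-Lipschitz, and the $L^4$ Poincaré inequality gives $\|w\|_4\le C$.

The bounds $\big||\nabla F|^2-1\big|\le7\kappa w$ and $|\Theta-\mathrm{id}|\le21w$ are immediate. The latter also gives $w\circ\Theta\le22w$. Next,
$$
D\Theta=I-\nabla g\otimes\nabla g-g\,D^2g.
$$
The matrix $I-\nabla g\otimes\nabla g$ has eigenvalues $1$ and $-|\nabla F|^2$. Hence $\|D\Theta\|_{\rm op}\le1+7\kappa w$. Taylor's formula gives
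$$
g\circ\Theta=-g|\nabla F|^2+O(\kappa w^2)=-g+O(\kappa w^2),\qquad(\nabla g)\circ\Theta=\nabla g+O(\kappa w).
$$
Therefore $\Theta\circ\Theta-\mathrm{id}=-g\nabla g-(g\nabla g)\circ\Theta=O(\kappa w^2)$. This proves Eq. (23).

To prove Eq. (22), let $\psi$ be 1-Lipschitz with $\mathbb E\psi(Z)=0$. Put $\lambda=7\kappa$ and $f=\psi\circ\Theta$, so that $|\nabla f|\le1+\lambda w$ almost everywhere. Define
$$
\tilde f=\frac{f}{1+\lambda w+\lambda|f|}.
$$
The chain rule gives
$$
|\nabla\tilde f|\le\frac{(1+\lambda w)^2+\lambda|f|}{(1+\lambda w+\lambda|f|)^2}\le1,
$$
so $\tilde f$ is 1-Lipschitz. Moreover, $|f-\tilde f|\le\lambda|f|(w+|f|)$.

At each of the points $Z$ and $\Theta(Z)$, both $|f|$ and $w$ are at most $|\psi(Z)|+Cw(Z)$. This variable has a bounded $L^4$ norm. Hence $f-\tilde f$ has $L^2$ norm at most $C\kappa$ at both points. It follows that
$$
\|\psi(\Theta(Z))-\tilde f(Z)\|\le C\kappa
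$$
and
$$
\|\psi(Z)-\tilde f(\Theta(Z))\|\le\|Z-\Theta(\Theta(Z))\|+C\kappa\le C\kappa.
$$
Centering does not increase these norms. The two estimates bound the two sides of the Hausdorff distance, which proves Eq. (22).
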